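# Feature Dimension Cannot Replace Head Width: An Exact Hierarchy for Combinations of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Many classifiers consist of a shared feature map and a small task-specific head. We ask whether more features can compensate for a narrower head, when the feature map is arbitrary and may be tailored to the finite set of inputs. For a Boolean function $h$ of $k$ halfspaces in $\mathbb R^n$, $n\ge k+1$, we prove that the least width of a piecewise polynomial head that permits bounded feature dimension is exactly the Fourier dimension of $h$. In particular, intersections of $k$ halfspaces need width $k$ in $\mathbb R^{k+1}$, but not in $\mathbb R^k$. On these classes, any readout of linear threshold units is exactly as expressive as the same readout of parities. This yields strict hierarchies in the number of ReLU units, the number of vectors in a multi-vector embedding, and the depth of an oblique decision tree. Earlier lower bounds for these classes over arbitrary features concern a single threshold unit.

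## 1 Introduction

Many models in machine learning combine a *feature map*, shared by a family of tasks, with a *head* that is fitted to each task. In kernel machines and linear probing, the head is one linear threshold unit. Other examples are small ReLU networks on a frozen encoder, oblique decision trees, and multi-vector retrieval models, which score a document by the largest of several inner products with the embedded query (Luan et al., 2021). A head is stored and trained for every task, so it is natural to ask how much of its work can be moved into the features.

For a single threshold unit, the necessary number of features is the *dimension complexity*, or *sign-rank*, of the family (Ben-David et al., 2002; Forster, 2002). Combinations of halfspaces are a central test case. Bun et al. (2019) and Bun & Juvekar (2026) proved that taking an intersection can greatly increase sign-rank. Hatami et al. (2022) asked whether Boolean combinations preserve bounded sign-rank; see also Göös et al. (2025).

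Lower bounds on sign-rank say nothing about the next level. They are compatible with two threshold units, on a sufficiently large constant number of features, representing every fixed combination of halfspaces. Counting cannot exclude this, since the number of features may far exceed the number of parameters of the target. Features also do save width in some cases: the parity of any number of halfspaces is one threshold unit on polynomial features. In this paper we determine exactly what can be saved.

- We prove that the least width of a head for a Boolean function $h$ of $k$ halfspaces in $\mathbb R^{k+1}$ is the *Fourier dimension* of $h$. The lower bound holds for arbitrary features of any constant dimension, and for piecewise polynomial heads of any constant size.
- We prove that a prescribed readout of threshold units can represent this class if and only if it computes $h$ from *parities*. This gives exact bounds for decision trees and an exponential depth separation for threshold networks.
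- We derive both results from a structure theorem that holds for *every* finite-dimensional feature map. We also show that the ambient dimension $k+1$ cannot be lowered.

## 2 Methods

**Setting.** Let $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise, applied coordinatewise to vectors. A concept class $\mathcal C$ is a family of functions $c:\mathbb R^n\to\{\pm1\}$. For a finite set $X\subset\mathbb R^n$, a **feature map** is any function $\varphi:X\to\mathbb R^d$. It may depend on $X$ and $\mathcal C$, but not on the individual concept. We make no assumption on regularity, margin or precision.

**Heads.** A **head** of width $r$ and complexity $M$ is a function
$$\mathcal N(z)=\Gamma\big(\operatorname{sgn}Q_1(z),\dots,\operatorname{sgn}Q_M(z)\big),\qquad z\in\mathbb R^r,$$
where the $Q_j$ are polynomials of degree at most $M$ and $\Gamma$ is any Boolean function. The sign of a ReLU network of bounded size with $r$ inputs is an example.

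We define $\operatorname{width}(\mathcal C)$ as the least $r$ for which there are constants $d,M$ with the following property. Every finite $X$ has a feature map $\varphi:X\to\mathbb R^d$ such that each $c\in\mathcal C$ satisfies
$$c(p)=\mathcal N\big(W\varphi(p)\big),\qquad p\in X, \tag{2.1}$$
for some $W\in\mathbb R^{r\times d}$ and some head $\mathcal N$ of width $r$ and complexity $M$. A bound on $M$ is needed, since an unrestricted head of width one can memorize all labels.

**Readouts of threshold units.** Let $\mathcal G$ be a set of functions $\{\pm1\}^m\to\{\pm1\}$. We call $\mathcal C$ **representable with readouts $\mathcal G$** if there is a constant $d$ such that every finite $X$ has a feature map $\varphi:X\to\mathbb R^d$ for which each $c\in\mathcal C$ satisfies
$$c(p)=\Gamma\big(\operatorname{sgn}\langle w_1,\varphi(p)\rangle,\dots,\operatorname{sgn}\langle w_m,\varphi(p)\rangle\big),\qquad p\in X, \tag{2.2}$$
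with some $\Gamma\in\mathcal G$ and $w_i\in\mathbb R^d$. For $m=1$ and the identity readout, this means that $\mathcal C$ has bounded sign-rank.

**Combinations of halfspaces.** For $h:\{\pm1\}^k\to\{\pm1\}$, let $\mathcal C_h^n$ consist of the concepts
$$p\mapsto h\big(\operatorname{sgn}t_1(p),\dots,\operatorname{sgn}t_k(p)\big),\qquad t_1,\dots,t_k:\mathbb R^n\to\mathbb R\ \text{affine}.$$

**Parities.** A **parity** is a function $\chi(s)=\pm\prod_{i\in J}s_i$ on $\{\pm1\}^k$, where $J$ may be empty. Equivalently, it is an affine function over $\mathbb F_2$. The **Fourier dimension** $\dim(h)$ is the least number of parities whose values determine $h$ (Gopalan et al., 2011).

On a finite set, we can lower each $t_i$ slightly so that it has no zeros and $\operatorname{sgn}t_i$ is unchanged. Then
$$\chi(\operatorname{sgn}t_1,\dots,\operatorname{sgn}t_k)=\operatorname{sgn}\Big(\pm\prod_{i\in J}t_i\Big). \tag{2.3}$$
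Thus a parity of halfspaces is one threshold unit on the $\binom{n+k}{k}$ monomials of degree at most $k$.

## 3 Theoretical Results

**Context.** Identity (2.3) is one way for features to simplify a head. We show that, for $n\ge k+1$, it accounts for every possible saving. All proofs are in the Supplementary Material (**SM**).

**Narrow heads fail on every feature map of bounded dimension.** Our first result determines the width exactly.

**Theorem 3.1.** *For every $h:\{\pm1\}^k\to\{\pm1\}$ and every $n\ge k+1$,*
$$\operatorname{width}(\mathcal C_h^n)=\dim(h).$$

A nonempty set defined by $r$ parities has at least $2^{k-r}$ elements, so AND and OR have Fourier dimension $k$. Hence, for all $d$ and $M$, there is a finite subset of $\mathbb R^{k+1}$ on which no $d$ features represent all intersections of $k$ halfspaces with heads of width $k-1$ and complexity $M$.

**Threshold units do no better than parities.** The next result applies to any prescribed architecture above a layer of threshold units.

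**Theorem 3.2.** *Let $n\ge k+1$. The class $\mathcal C_h^n$ is representable with readouts $\mathcal G$ if and only if $h=\Gamma(\chi_1,\dots,\chi_m)$ for some $\Gamma\in\mathcal G$ and some parities $\chi_1,\dots,\chi_m$.*

Both theorems are proved in **SM** B.5. The following consequences are derived in **SM** B.6.

**Corollary 3.3.** *Let $n\ge k+1$, and allow arbitrary feature maps whose dimension is bounded independently of $X$.*

1. *For intersections of $k$ halfspaces, the least number of hidden units in a ReLU head, with any depth and with skip connections, is $k-1$.*
2. *For unions of $k$ halfspaces, the least number of vectors $w_i$ in a multi-vector head $\operatorname{sgn}\max_i\langle w_i,\varphi(p)\rangle$ is $k$.*
3. *For $\mathcal C_h^n$, the least depth of a decision tree with linear tests on the features equals the least depth of a decision tree for $h$ with parity tests. For intersections it is $k$.*
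4. *For even $k$, there is an $h$ such that $\mathcal C_h^n$ is computed on the raw input by threshold networks with two hidden layers of $k$ units, while one hidden layer on the features needs at least $2^{k/2}-1$ units.*

In communication complexity, the third statement shows that $k$ queries to oracles of bounded sign-rank are strictly more powerful than $k-1$ adaptive queries, for every $k$.

**Every feature map computes parities around some line.** Write points of $\mathcal P=\mathbb R\times\mathbb R^k$ as $p=(x,y)$. Let $\mathcal L\cong\mathbb R^{2k}$ be the space of affine maps $\ell:\mathbb R\to\mathbb R^k$. We identify these maps with their graphs and call them lines. Put
$$t(p,\ell)=y-\ell(x)\in\mathbb R^k .$$
The coordinates of $t(\cdot,\ell)$ define $k$ halfspaces whose boundaries meet in $\ell$. A **cube around $\ell$** is a family of points $(p_s)_{s\in\{\pm1\}^k}$ with $s_i\,t_i(p_s,\ell)>0$ for all $s$ and $i$.

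**Theorem 3.4.** *Let $F$ be a real closed field and $\varphi:\mathcal P\to F^d$ any map. There is a line $\ell$ with the following property. For every finite family $Q_1,\dots,Q_m\in F[z_1,\dots,z_d]$, there is a cube around $\ell$ on which each function*
$$s\mapsto\operatorname{sgn}Q_i(\varphi(p_s))$$
*is a parity.*

General real closed fields are needed because feature maps on growing finite sets can use ever more widely separated scales. Their limits need not be real-valued.

The proof, in **SM** B.1–B.4, has three parts.

- We pass to a counterexample whose units have minimal dimensions. By self-similarity, no unit can lose a dimension near any incident pair of a point and a line.
- We show that widely separated scales would permit such a loss. The features can therefore be replaced by real features that are continuous on a dense $G_\delta$ set.
- Any $d+1$ feature vectors on a line are linearly dependent. Near a generic line, this dependence becomes an identity between ridge functions. It forces the rescaled units to converge to polynomials, whose signs on a suitable cube are parities.

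**The ambient dimension cannot be lowered.** The common line of the $k$ boundaries is essential. If they meet in a point only, features can save a unit.

**Proposition 3.5.** *For $k\ge2$, intersections of $k$ halfspaces in $\mathbb R^k$ are representable with the AND of $k-1$ threshold units as readout.*

The proof, in **SM** B.7, uses exponential features to switch between two polynomial descriptions, one on each side of the vertex.

**Comparison.** The parity and the intersection of $k$ halfspaces in $\mathbb R^{k+1}$ have the same parameters and the same bounding hyperplanes. Features reduce the width of the former to one. They cannot reduce the width of the latter at all.

## 4 Discussion

**Related Work.** For polynomial features, the difficulty of representing an intersection by one unit goes back to Minsky & Papert (1969), and Sherstov (2013) proved strong degree bounds for two halfspaces. For arbitrary features, Bun et al. (2019) showed that intersections of two majorities on $n$ bits have dimension complexity $n^{\Theta(\log n)}$. Bun & Juvekar (2026) proved that the associated communication class $\mathsf{UPP}^{cc}$ is not closed under intersection. These are the closest earlier results.

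Hatami et al. (2022) showed the limits of the classical methods for bounding sign-rank, and Frick et al. (2026) developed a topological method. All of these works concern one threshold unit. The case $m=1$ of Theorem 3.2 contains a negative answer to the closure question of Hatami et al. Our contribution is the exact answer for every number of units and every head. We know of no earlier result excluding two units for a fixed combination of halfspaces in fixed dimension.

Several ingredients are classical. For polynomials, parity sign patterns at a corner are the *fans* used to bound the number of inequalities that describe a semialgebraic set (Bröcker, 1991). Theorem 3.4 extends this obstruction to arbitrary features. Normalizing a representation by a linear change of coordinates is central in Forster (2002). Removing ridge functions by finite differences is standard (Buhmann & Pinkus, 1999). Letting one term dominate another, as in Proposition 3.5, is used by Hatami et al. (2022) and Göös et al. (2025).

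**Conclusions.** For combinations of $k$ halfspaces in dimension at least $k+1$, a bounded number of features gives a head access to parities and nothing more. Width, neuron count and tree depth therefore form strict hierarchies, whatever the constant feature dimension.

Our results concern exact representation, and they do not cover heads with transcendental activations. The proof also uses compactness, so it gives no rate at which the feature dimension must grow with $X$ when the head is too narrow. On integer grids, rational approximation as in Klivans et al. (2004) limits this growth to a power of the logarithm of the side length. Determining the rate for each width remains open.

---

# Supplementary Material

## A Ordered fields, volumes and category

**Ordered fields.** An element of an ordered field is *infinitesimal* if its absolute value is below every positive rational. The field is *archimedean* if $0$ is its only infinitesimal. In a real closed field, positive elements have all rational powers. We use the following standard facts (Marker, 2002; Bochnak et al., 1998).

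**(F1) Transfer.** A finite system of polynomial equations and inequalities over $\mathbb Q$ that is solvable in some ordered field is solvable in $\mathbb R$.

**(F2) Compactness.** Consider any set of Boolean combinations of polynomial inequalities over $\mathbb Q$, in any number of unknowns. If every finite subset is solvable in $\mathbb R$, the whole set is solvable in some real closed field. If the set is countable, the field can be chosen countable.

**(F3) Bröcker–Scheiderer theorem** (Scheiderer, 1989; Bochnak et al., 1998, §6.5). Let $F$ be real closed and $r\ge1$. A subset of $F^r$ defined by finitely many simultaneous strict polynomial inequalities can be defined by $r$ such inequalities.

**(F4) Reduction and completion.** A convex subring $O$ of a real closed field has a unique maximal ideal $\mathfrak m$. The quotient $K_0=O/\mathfrak m$ is an ordered field, and reduction modulo $\mathfrak m$ preserves weak inequalities. If $K_0$ is countable, it is dense in its Cauchy completion $K$, and $K$ has a decreasing sequence of positive elements tending to zero. If $K_0$ is archimedean, then $K=\mathbb R$. Positive elements of $K_0$ and of $K$ have square roots.

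The *sign-rank* of a matrix $S$ with entries $\pm1$ is the least rank of a real matrix with nonzero entries of the same signs. Fact (F1) gives the following principle.

**(S)** If $S$ has sign-rank $d$, and vectors $u_a,w_b\in K^d$ over any ordered field satisfy $S_{ab}\langle u_a,w_b\rangle>0$, then both families span $K^d$.

**Volumes.** Over an ordered field with square roots, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the Frobenius norm. The *volume* of a tuple of vectors is the square root of its Gram determinant.

**(V1)** Let $u_1,\dots,u_j$ be unit vectors of volume at least $\varepsilon$. Each is at distance at least $\varepsilon$ from the span of the others. A unit vector in their span therefore has coefficients of modulus at most $1/\varepsilon$. If $\Pi$ is the orthogonal projector onto this span, it follows that $\max_i|\langle f,u_i\rangle|\ge\varepsilon|\Pi f|/j$ for every $f$.

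**(V2)** Suppose a set of unit vectors in dimension $d$ contains, for every unit $f$, a member $u$ with $|\langle f,u\rangle|\ge\varepsilon$. Then it contains $d$ vectors of volume at least $\varepsilon^d$. To find them, take $f$ orthogonal to the vectors already chosen.

**Category.** Throughout, *open sets are nonempty*. A property holds for a *generic* element if it holds on a comeager set. Preimages of comeager sets under continuous open maps are comeager. By the Kuratowski–Ulam theorem, generic sections of a comeager subset of a product of Euclidean open sets are comeager (Kechris, 1995, Theorem 8.41).

## B Mathematical Details

### B.1 Minimal kernels

A *configuration* is a finite list of points $p_a$ and lines $\ell_b$ such that no coordinate of any $t(p_a,\ell_b)$ is zero. Open sets $A\subset\mathcal P$ and $L\subset\mathcal L$ are *incident* if some line of $L$ passes through a point of $A$.

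**Lemma B.1 (Self-similarity).** *Given a configuration and incident open sets $A,L$, there are open sets $A_a\subset A$ and $L_b\subset L$ with the following property. For $p\in A_a$ and $\ell\in L_b$, the coordinates of $t(p,\ell)$ are nonzero and have the same signs as those of $t(p_a,\ell_b)$.*

*Proof.* Choose $\ell_*\in L$ and $x_*$ with $(x_*,\ell_*(x_*))\in A$. The maps
$$(x,y)\mapsto\big(x_*+\delta x,\ \ell_*(x_*+\delta x)+\delta^2y\big),\qquad \ell\mapsto\ell_*+\delta^2\,\ell\Big(\frac{\cdot-x_*}{\delta}\Big)$$
multiply $t$ by $\delta^2$. For small $\delta>0$, they send the configuration into $A$ and $L$. Take small neighborhoods of the images. ∎

Fix a relation $\mathcal R\subset\{\pm1\}^k\times\{\pm1\}^m$. A *realization* of a configuration is a list of sign matrices $S^1,\dots,S^m$ with
$$\big(\operatorname{sgn}t(p_a,\ell_b),\ (S^1_{ab},\dots,S^m_{ab})\big)\in\mathcal R\quad\text{for all }a,b.$$
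It has *type* $(d_1,\dots,d_m)$ if each $S^i$ has sign-rank at most $d_i$. We call $\mathcal R$ *bounded* if all configurations have realizations of one common type.

**Definition B.2.** Let $D\subset\mathcal P$ and $E\subset\mathcal L$ be countable dense sets, and let $F$ be a countable real closed field. Maps $\varphi:D\to F^d$ and $\psi:E\to F^d$ with nonzero inner products form a **minimal kernel** if they have the following two properties.

**(T)** For every semialgebraic set $\Sigma\subset F^d$, every open set of points contains an open set on which the truth value of $\varphi(q)\in\Sigma$ is constant. The same holds for $\psi$ and lines.

**(M)** For all incident open sets $A,L$, there are finitely many open sets $A_a\subset A$ and $L_b\subset L$ such that the matrix $\operatorname{sgn}\langle\varphi(q_a),\psi(\ell_b)\rangle$ has sign-rank $d$ for every choice of $q_a\in A_a$ and $\ell_b\in L_b$.

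Here and below, arguments of maps defined on $D$ or $E$ are understood to lie in these sets.

**Lemma B.3.** *If $\mathcal R$ is bounded, there are minimal kernels $(\varphi_i,\psi_i)$, $i=1,\dots,m$, on common sets $D,E$, such that*
$$\big(\operatorname{sgn}t(q,\ell),\ (\operatorname{sgn}\langle\varphi_i(q),\psi_i(\ell)\rangle)_{i\le m}\big)\in\mathcal R\qquad\text{for all }q\in D,\ \ell\in E. \tag{B.1}$$

*Proof.* Take a coordinatewise minimal common type $(d_1,\dots,d_m)$. For each $i$, some configuration has no realization once $d_i$ is lowered by one. After a small perturbation, the union of these $m$ configurations is a configuration $\mathcal K$. In every realization of $\mathcal K$ of type $(d_1,\dots,d_m)$, each $S^i$ has sign-rank exactly $d_i$.

Let $D$ be the set of rational points. Let $E$ be the set of lines with rational slopes and with intercepts in $(\sqrt2+\mathbb Q)^k$. All finite subsets form configurations. By (F2), there are a countable real closed field $F$ and maps $\varphi_i,\psi_i$ into $F^{d_i}$ with nonzero inner products that satisfy (B.1). Lemma B.1, applied to $\mathcal K$, gives (M). Both (B.1) and (M) persist on dense subsets of $D$ and $E$.

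To obtain (T), enumerate the countably many two-colorings of $D$ given by conditions $\varphi_i(q)\in\Sigma$. Start from $D_0=D$, and suppose that $D_{j-1}$ is dense. Every open set contains an open set in which one class of the $j$-th coloring of $D_{j-1}$ is dense. Take a maximal disjoint family of such open sets. Form $D_j\subset D_{j-1}$ by keeping one dense color class in each of them and discarding all other points. Then $D_j$ is dense.

Now choose $q_j\in D_j$ in the $j$-th member of a countable base of $\mathcal P$. The set $\{q_j\}$ is dense, and for each $j$ all but finitely many of its points belong to $D_j$. Hence it satisfies (T). Thin out $E$ in the same way. ∎

### B.2 Rescaling near a generic line

Let $K$ be an ordered field with its order topology. Let $I$ be a bounded open interval, $Y\subset\mathbb R^k$ an open set, $\Omega$ a dense $G_\delta$ subset of $I\times Y$, and $v:\Omega\to K^d$ a continuous map. Let $\mathcal L_0$ be the open set of lines with $\ell(\bar I)\subset Y$.

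The *slice* of $f\in K^d$ at $(\ell,x)$ is the function
$$g(y)=\langle f,\ v(x,\ell(x)+y)\rangle,$$
defined wherever the argument of $v$ lies in $\Omega$. It is *nontrivial* if it takes a nonzero value in every neighborhood of $0$. For $K=\mathbb R$, it has a *polynomial limit* along $\rho_n\downarrow0$ if there are $\alpha_n>0$ and a nonzero polynomial $P$ such that $g(\rho_ny)/\alpha_n-P(y)\to0$, uniformly on bounded sets, wherever defined.

**Proposition B.4.** *For generic $\ell\in\mathcal L_0$, and then for generic $(x_0,\dots,x_d)\in I^{d+1}$, all points $(x_j,\ell(x_j))$ lie in $\Omega$, and the following holds for every $f\in K^d$ whose slices $g_j$ at $(\ell,x_j)$ are all nontrivial.*

*(a) If $K$ is not archimedean, then $g_j(0)\ne0$ for some $j$.*

*(b) If $K=\mathbb R$, every sequence $\rho_n\downarrow0$ has a subsequence along which some $g_j$ has a polynomial limit.*

*Proof.* **Step 1: A linear relation.** Let $Z$ be the set of tuples $(\ell,x_0,\dots,x_d)$ with distinct $x_j$ and with all $(x_j,\ell(x_j))$ in $\Omega$. It is a dense $G_\delta$ subset of $\mathcal L_0\times I^{d+1}$. The rank of each subfamily of the vectors $v(x_j,\ell(x_j))$ is a bounded, integer-valued, lower semicontinuous function on $Z$. So all these ranks are locally constant on a relatively open dense subset of $Z$.

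By the Kuratowski–Ulam theorem, it suffices to treat a tuple in this subset for which each fiber $\{y:(x_j,y)\in\Omega\}$ is comeager in $Y$. Let $\Lambda$ be the set of lines $\lambda$ in a small ball around $0$ for which $(\ell+\lambda,x_0,\dots,x_d)\in Z$. It contains $0$ and is comeager in that ball.

The $d+1$ vectors $v(x_j,\ell(x_j))$ are dependent. Relabel them so that the indices $0,\dots,\kappa$ give a minimal dependent subfamily. If the ball is small, this subfamily remains minimal dependent at $\ell+\lambda$ for all $\lambda\in\Lambda$. We have $\kappa\ge1$, since otherwise density and continuity would make $g_0$ vanish near $0$.

The coefficients $c_j(\lambda)$ of the dependence, normalized by $c_0=1$, are nonzero. By Cramer's rule, they are continuous on $\Lambda$. Replace $g_j$ by $c_j(0)g_j$, which affects neither conclusion. With $\theta_j=c_j/c_j(0)$, we obtain
$$\sum_{j=0}^\kappa\theta_j(\lambda)\,g_j(\lambda(x_j))=0\quad\text{for }\lambda\in\Lambda,\qquad\theta_j(\lambda)\to1\ \text{ as }\lambda\to0. \tag{B.2}$$
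Fix $\rho_0>0$, smaller than the radius of the ball, such that $\frac12\le\theta_j(\lambda)\le2$ for $|\lambda|<\rho_0$.

**Step 2: Doubling.** Put $\omega_j=\sqrt{1+x_j^2}$. Choose a real $\gamma<1$ with $|1+x_ix_j|<\gamma\,\omega_i\omega_j$ for all $i\ne j$. Let $H(\rho)$ be the set of pairs $(j,y)$ with $j\le\kappa$, $y$ in the domain of $g_j$, and $|y|<\rho\,\omega_j$. We claim that, for $\rho\le\rho_0$ and $\eta\in K$,
$$|g_j(y)|\le\eta\ \text{ on }H(\gamma\rho)\quad\Longrightarrow\quad|g_j(y)|\le4\kappa\eta\ \text{ on }H(\rho). \tag{B.3}$$
Given $(i,y)\in H(\rho)$, consider the line $\lambda(x)=y(1+x_ix)/\omega_i^2$. It satisfies $|\lambda|<\rho$ and $\lambda(x_i)=y$, and $|\lambda(x_j)|<\gamma\rho\,\omega_j$ for $j\ne i$. Approximate it by lines in $\Lambda$, apply (B.2), and use the continuity of $g_i$. This proves (B.3).

**Step 3: Proof of (a).** Suppose that all $g_j(0)=0$. Fix $C\in K$ larger than every integer. For each $\eta>0$ in $K$, continuity gives an integer $n$ such that $|g_j|\le\eta$ on $H(\gamma^n\rho_0)$. By (B.3), $|g_j|\le(4\kappa)^n\eta\le C\eta$ on $H(\rho_0)$. As $\eta$ is arbitrary, these slices vanish near $0$, a contradiction.

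**Step 4: Finite differences.** Now let $K=\mathbb R$. For small $\rho$, the number $\alpha(\rho)=\sup_{H(\rho)}|g_j(y)|$ is finite and positive. Put $G_{j,n}(y)=g_j(\rho_ny)/\alpha(\rho_n)$. By (B.3), these functions are bounded on every bounded set, uniformly for large $n$. Hence (B.2) gives
$$\sum_{j=0}^\kappa G_{j,n}(\lambda(x_j))\to0\qquad\text{uniformly for bounded }\lambda\in\rho_n^{-1}\Lambda. \tag{B.4}$$
Fix $i\le\kappa$ and $z\in\mathbb R^k$. For $J\subset\{0,\dots,\kappa\}\setminus\{i\}$, define
$$\lambda_J(x)=\lambda(x)+z\sum_{j\in J}\frac{x-x_j}{x_i-x_j}.$$
For bounded $z$, large $n$ and generic bounded $\lambda$, all $\lambda_J$ lie in $\rho_n^{-1}\Lambda$. Sum (B.4) over these lines with signs $(-1)^{|J|}$. Every term with $j\ne i$ cancels, because $\lambda_J(x_j)$ does not depend on whether $j\in J$. What remains is $\pm\Delta_z^\kappa G_{i,n}(\lambda(x_i))$, where $\Delta_zG=G(\cdot+z)-G$. By density and the continuity of $G_{i,n}$,
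$$\Delta_z^\kappa G_{i,n}(y)\to0 \tag{B.5}$$
uniformly over all bounded $y,z$ for which the left side is defined.

**Step 5: Proof of (b).** Let $y_n$ be bounded, let $z_n\to0$, and suppose that $y_n$ and $y_n+z_n$ lie in the domain of $G_{i,n}$. We show that $G_{i,n}(y_n+z_n)-G_{i,n}(y_n)\to0$.

Perturb the two points generically, changing the two values by $o(1)$. We may then assume that $y_n+jz_n$ lies in the domain for every integer $j$ with $|jz_n|\le1$. Every subsequence has a further subsequence along which $G_{i,n}(y_n+jz_n)$ converges for each $j\in\mathbb Z$. The limit is bounded in $j$, and by (B.5) it is a polynomial in $j$. It is therefore constant, which proves the assertion.

Thus the $G_{i,n}$ are locally bounded and asymptotically equicontinuous. Their domains are dense in any given ball for large $n$. The Arzelà–Ascoli argument gives a subsequence along which each $G_{i,n}$ converges locally uniformly to a continuous function $G_i$ on $\mathbb R^k$.

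By (B.5), $\Delta_z^\kappa G_i=0$ for all $z$. So $G_i$ is a polynomial of degree less than $\kappa$ in each variable, and hence a polynomial. By the definition of $\alpha(\rho_n)$, at least one $G_i$ is nonzero. ∎

**Remark B.5.** Let $U\subset I\times Y$ be open and dense, and let $\ell\in\mathcal L_0$. For generic $x$, the fiber of $\Omega$ over $x$ is dense and contains points of $U$ arbitrarily close to $(x,\ell(x))$. Indeed, for each $j$, the set of $x$ whose fiber meets $U$ within distance less than $1/j$ of $(x,\ell(x))$ is open and dense. We use this to find nontrivial slices.

### B.3 Minimal kernels have real limits

**Proposition B.6.** *For every minimal kernel $(\varphi,\psi)$ of dimension $d$, there are maps $u$ on $D$ and $w$ on $E$ into the unit sphere of $\mathbb R^d$, and a dense $G_\delta$ set $\Omega\subset\mathcal P$, with the following properties.*

1. *Whenever $\langle u(q),w(\ell)\rangle$ is nonzero, it has the sign of $\langle\varphi(q),\psi(\ell)\rangle$.*
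2. *The limit $v(p)=\lim_{q\to p}u(q)$ exists for $p\in\Omega$ and is continuous on $\Omega$.*
3. *For every $f\ne0$, there is a dense open set $U$ with $\langle f,v\rangle\ne0$ on $\Omega\cap U$.*

*Proof.* For $T\in GL_d(F)$, put
$$\varphi_T=\frac{T\varphi}{|T\varphi|},\qquad\psi_T=\frac{T^{-\top}\psi}{|T^{-\top}\psi|}.$$
This preserves the signs of all inner products. For $\varepsilon>0$ in $F$, call $\varphi_T$ **$\varepsilon$-thick** on an open set $A$ if, for every unit $f\in F^d$, the points with $|\langle f,\varphi_T\rangle|\ge\varepsilon$ are dense in $A$. By (T), this inequality then holds throughout a dense open subset of $A$. It can therefore be met for finitely many $f$ at once. Thickness of $\psi_T$ is defined in the same way.

**Step 1: Thickness spreads.** Let $\varphi_T$ be $\varepsilon$-thick on $A$. Let $L$ be incident with $A$, and take $A_a,L_b$ from (M). We claim that, for each unit $f$, the inequality $|\langle f,\psi_T\rangle|\ge\varepsilon$ holds throughout some $L_b$.

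Otherwise, choose $\ell_b\in L_b$ with $|\langle f,\psi_T(\ell_b)\rangle|<\varepsilon$ for every $b$. Then choose $q_a\in A_a$ with $|\langle\varphi_T(q_a),\psi_T(\ell_b)\rangle|\ge\varepsilon$ for all $a,b$. Projecting the vectors $\psi_T(\ell_b)$ onto $f^\perp$ changes no sign. This contradicts (M) and (S).

It follows that $\psi_T$ is $\varepsilon$-thick on the open set of lines meeting $A$. This set is incident with every open set of points. By the symmetric argument, $\varphi_T$ is $\varepsilon$-thick on all of $\mathcal P$, and then $\psi_T$ is $\varepsilon$-thick on all of $\mathcal L$. We may therefore speak of thickness without naming a set. The same argument now shows, for the sets in any application of (M) and every unit $f$, that
$$|\langle f,\varphi_T\rangle|\ge\varepsilon\ \text{throughout some }A_a,\qquad|\langle f,\psi_T\rangle|\ge\varepsilon\ \text{throughout some }L_b. \tag{B.6}$$

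**Step 2: Thickness improves itself.** Let $\Theta$ be the set of positive infinitesimals $\varepsilon\in F$ for which some $\varphi_T$ is $\varepsilon$-thick. This set may be empty, and it is closed downward among positive elements. We show that $\varepsilon\in\Theta$ implies $\varepsilon^{1/2}\in\Theta$.

Let $\varphi_T$ be $\varepsilon$-thick. For an open set $B$, define
$$\nu(B)=\inf\{\beta\in\mathbb Q:\ \varphi_T(B)\text{ contains }d\text{ vectors of volume at least }\varepsilon^\beta\}.$$
By (V2), $\nu(B)$ is a real number in $[0,d]$. Put $\nu^*=\sup_B\nu(B)$ and $\tau=1/(4d+4)$. Choose $B$ and a rational $\beta$ with $\nu^*-\tau<\beta<\nu(B)$. All $d$-tuples from $B$ have volume less than $\varepsilon^\beta$, and every open subset of $B$ has a tuple of volume at least $\varepsilon^{\beta+\tau}$.

Let $V$ be the matrix whose columns form one such tuple. By Cramer's rule, the entries of $V^{-1}\varphi_T$ have modulus at most $\varepsilon^{-\tau}$ on $B$. Every open subset of $B$ has a tuple whose image under $V^{-1}$ has volume at least $\varepsilon^\tau$. After the vectors are normalized, this volume is at least $d^{-d/2}\varepsilon^{1/4}$. By (V1), $\varphi_{V^{-1}T}$ is thick with parameter $d^{-d/2-1}\varepsilon^{1/4}$. This exceeds $\varepsilon^{1/2}$, because $\varepsilon$ is infinitesimal.

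Consequently, $\Theta$ is closed under positive rational powers and has no largest element.

**Step 3: One matrix $T$ serves all of $\Theta$.** Apply (M) to $(\mathcal P,\mathcal L)$, then to $(A_a,\mathcal L)$ for each resulting $A_a$, and so on for $d$ rounds. Choose one point in each final set. This gives a finite set $G\subset D$, independent of $T$ and $\varepsilon$.

Let $\varphi_T$ be $\varepsilon$-thick, with $\varepsilon\in\Theta$. By (B.6), for any unit vectors $f_1,\dots,f_d$, some $q\in G$ satisfies $|\langle f_i,\varphi_T(q)\rangle|\ge\varepsilon$ for all $i$. By (V2), there are $q_1,\dots,q_d\in G$ such that the vectors $u_i=\varphi_T(q_i)$ have volume at least $\varepsilon^d$.

Let $f_i$ be a unit vector orthogonal to all $u_j$ with $j\ne i$. Choose $q_0\in G$ such that $u_0=\varphi_T(q_0)$ satisfies $|\langle f_i,u_0\rangle|\ge\varepsilon$ for all $i$. Then
$$u_0=\sum_{i=1}^dc_iu_i,\qquad c_i=\frac{\langle f_i,u_0\rangle}{\langle f_i,u_i\rangle},\qquad0<|c_i|\le\varepsilon^{-d}.$$
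Let $V$ have the columns $c_iu_i$. The rows of $V^{-1}$ are $f_i/\langle f_i,u_0\rangle$, so $\|V\|\,\|V^{-1}\|\le d^2\varepsilon^{-d-1}$. Applying $V^{-1}$ and normalizing reduces thickness by at most this factor. Hence $\varphi_{V^{-1}T}$ is $\varepsilon^{d+3}$-thick.

The matrix $V^{-1}T$ maps $\varphi(q_1),\dots,\varphi(q_d)$ to the respective coordinate axes, and $\varphi(q_0)$ to a multiple of $(1,\dots,1)$. These conditions determine it up to a scalar, and scalars do not affect thickness. Since $G$ is finite, we have a finite list of matrices.

Starting from $\varepsilon^{1/(d+3)}\in\Theta$, we see that every $\varepsilon\in\Theta$ is served by a matrix on this list. As $\Theta$ is linearly ordered, one matrix $T$ serves them all. Fix this $T$. If $\Theta$ is empty, take the identity.

**Step 4: Reduction.** Put
$$\mathfrak m=\{0\}\cup\{t:|t|\in\Theta\},\qquad O=\{0\}\cup\{t\ne0:1/t\notin\mathfrak m\}.$$
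By Step 2, the positive elements outside $\Theta$ are closed under multiplication. They include the positive rationals. Hence $O$ is a convex subring of $F$ with maximal ideal $\mathfrak m$. Let $K$ be the completion of $K_0=O/\mathfrak m$. Let $u$ and $w$ be the reductions of $\varphi_T$ and $\psi_T$. These are unit vectors in $K^d$, and they have the following properties.

**(P1)** A nonzero $\langle u(q),w(\ell)\rangle$ has the sign of $\langle\varphi(q),\psi(\ell)\rangle$.

This holds because reduction preserves weak inequalities.

**(P2)** For every open $L$, the set $w(L)$ spans $K^d$.

Apply (M) to $(\mathcal P,L)$ and fix $\ell_b\in L_b$. If $\Theta$ is empty, use (S). Otherwise, (B.6) and (V2) show that the largest volume of $d$ of the vectors $\psi_T(\ell_b)$ is at least $\varepsilon^d$ for every $\varepsilon\in\Theta$. By Step 2, this volume is not in $\mathfrak m$.

**(P3)** For $f\in K^d$ and $\eta>0$ in $K$, every open set contains an open set on which either $|\langle f,u\rangle|\ge\eta$ throughout, or $|\langle f,u\rangle|\le2\eta$ throughout.

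Choose $f'\in K_0^d$ within $\eta/4$ of $f$, and $\eta'\in K_0$ between $5\eta/4$ and $7\eta/4$. Lift both to $O$ and apply (T) to the condition $|\langle f',\varphi_T\rangle|\ge\eta'$.

**(P4)** If $K$ is not archimedean, there is no pair of an open set $A$ and an element $\varepsilon>0$ of $K$ such that, for every open $B\subset A$, the set $u(B)$ contains $d$ vectors of volume at least $\varepsilon$.

Otherwise, choose a positive infinitesimal of $K_0$ below $\varepsilon$, and lift it to an infinitesimal $\varepsilon'\in O\setminus\mathfrak m$. By (V1), $\varphi_T$ is $(\varepsilon'/d)$-thick. Then $\varepsilon'/d\in\Theta\subset\mathfrak m$, a contradiction.

**Step 5: No linear form is negligible.** We prove the following.

**(P5)** For every nonzero $f\in K^d$, every open set contains an open set on which $|\langle f,u\rangle|$ has a positive lower bound.

For open $B$, let $N(B)$ be the set of $f$ such that, for every $\eta>0$, the inequality $|\langle f,u\rangle|\le\eta$ holds on a dense open subset of $B$. This is a subspace, and it grows as $B$ shrinks. It is proper because $|u|=1$. By (P3), if $f\notin N(B)$, then $|\langle f,u\rangle|$ has a positive lower bound on some open subset of $B$. So it suffices to show that $N(B)=0$.

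Suppose otherwise. Shrink $B$ until $N(B')=N\ne0$ for every open $B'\subset B$, and apply (M) to $(B,\mathcal L)$. By (P2), there are $\ell_b\in L_b$ with $w(\ell_b)\notin N$. After shrinking each $A_a$ finitely many times, there is $c>0$ with $|\langle u,w(\ell_b)\rangle|\ge c$ on $A_a$ for all $a,b$.

Take a unit $f\in N$ and points $q_a\in A_a$ with $|\langle f,u(q_a)\rangle|<c$. Projecting the $u(q_a)$ onto $f^\perp$ changes no sign. This contradicts (P1), (M) and (S).

**Step 6: The field $K$ is archimedean.** Suppose that it is not. Let $d'$ be the largest integer for which there are an open box $A=I\times Y$ and $\varepsilon>0$ such that, for every open $B\subset A$, the set $u(B)$ contains $d'$ vectors of volume at least $\varepsilon$. By (P4), $1\le d'<d$. Fix $A$ and $\varepsilon$. For each open $B\subset A$, fix such a tuple and let $\Pi_B$ be the orthogonal projector onto its span.

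*A continuous family of subspaces.* Call $B$ *$\eta$-flat* if any $d'+1$ vectors in $u(B)$ have volume less than $\eta$. By the maximality of $d'$, every open subset of $A$ contains an $\eta$-flat open set, for every $\eta>0$. If $B$ is $\eta$-flat and $B'\subset B$ is open, then
$$|u-\Pi_Bu|\le\eta/\varepsilon\ \text{ on }B,\qquad\|\Pi_B-\Pi_{B'}\|\le C\eta,\qquad C=2d^2/\varepsilon^2. \tag{B.7}$$
The first bound is the formula "base times height". For the second, let $(e_i)$ be an orthonormal basis of the range of $\Pi_{B'}$. By (V1) and the first bound, $|e_i-\Pi_Be_i|\le d\eta/\varepsilon^2$. Since the two projectors have equal rank, $\|\Pi_B-\Pi_{B'}\|^2=2\sum_i|e_i-\Pi_Be_i|^2$.

Let $\Omega'$ be the set of points of $A$ that have an $\eta$-flat neighborhood for every $\eta>0$. By (F4), it is a dense $G_\delta$ subset of $A$. By (B.7) and completeness, each $p\in\Omega'$ has a symmetric limit matrix $\Pi(p)$ with
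$$\|\Pi(p)-\Pi_B\|\le C\eta\quad\text{for every }\eta\text{-flat }B\ni p. \tag{B.8}$$
In particular, $\Pi$ is continuous on $\Omega'$. If $\Pi(p)f=0$, then (B.7) and (B.8) give $\langle f,u(q)\rangle\to0$ as $q\to p$. So (P5) provides, for each $f\ne0$, a dense open set $U_f\subset A$ with $\Pi f\ne0$ on $\Omega'\cap U_f$.

*The subspaces along one line span $K^d$.* Choose a line $\ell_*$ that is generic in the sense of Proposition B.4 for each of the $d$ columns of $\Pi$. Let $f\ne0$, and choose a generic tuple of $d^2+1$ values of $x$. By Remark B.5, at each of these values some column gives a nontrivial slice of $f$. One column does so at $d+1$ values. Proposition B.4(a) then gives a point $p\in\Omega'$ on $\ell_*$ with $\Pi(p)f\ne0$.

As $f$ was arbitrary, the columns of $\Pi$ along $\ell_*$ span $K^d$. By (V1), there are points $p_1,\dots,p_d\in\Omega'$ on $\ell_*$ and $c>0$ such that $\max_j|\Pi(p_j)f|\ge c$ for every unit $f$.

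*Removing a dimension.* Choose $\eta>0$ with $2C\eta\le c/2$ and $\eta/\varepsilon<c\varepsilon/(6d)$. Let $B_j$ be an $\eta$-flat neighborhood of $p_j$. The lines meeting all $B_j$ form an open set, which contains $\ell_*$. The finitely many sets
$$E_j=\{\ell\in E:|\Pi(p_j)w(\ell)|\ge c\}$$
cover $E$. So one of them, which we fix, is dense in an open subset $L$ of that set of lines. Apply (M) to $(B_j,L)$ and choose $\ell_b\in L_b\cap E_j$.

For every open $B'\subset B_j$, (B.7) and (B.8) give $|\Pi_{B'}w(\ell_b)|\ge c/2$. By (V1), some point of $B'$ satisfies $|\langle u,w(\ell_b)\rangle|\ge c\varepsilon/(2d)$. Applying (P3) once for each $b$, we find points $q_a\in A_a$ with
$$|\langle u(q_a),w(\ell_b)\rangle|\ge c\varepsilon/(6d)\quad\text{for all }a,b.$$
By (B.7), replacing $u(q_a)$ by $\Pi_{B_j}u(q_a)$ changes no sign. The new vectors lie in a space of dimension $d'<d$. This contradicts (P1), (M) and (S).

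**Step 7: The limit.** We now know that $K=\mathbb R$. Apply (T) to the conditions that the coordinates of $\varphi_T$ lie in given rational intervals. It follows that, for each $j$, every open set contains an open set on which $u$ has oscillation at most $1/j$.

Let $\Omega$ be the set of points that have such a neighborhood for every $j$. It is a dense $G_\delta$ set, and the limit $v$ exists and is continuous on it. The first and third assertions follow from (P1) and (P5). ∎

### B.4 Proof of Theorem 3.4

**Step 1: A bounded relation.** Suppose that every line $\ell$ has a family $Q_1^\ell,\dots,Q_m^\ell$ for which no cube as in the theorem exists. Let $\mathcal R_\ell$ be the set of pairs
$$\big(\operatorname{sgn}t(p,\ell),\ (\operatorname{sgn}Q_i^\ell(\varphi(p)))_{i\le m}\big),$$
taken over all $p$ for which $t(p,\ell)$ has no zero coordinate. Then $\mathcal R_\ell$ does not contain the graph of any tuple of parities, since such a graph would supply a cube.

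There are countably many possibilities for $m$, the maximal degree and $\mathcal R_\ell$. By Baire's theorem, one possibility, with relation $\mathcal R$, occurs on a dense subset of some open set of lines. By Lemma B.1, every configuration has a copy whose lines lie in this subset.

On such a copy, subtract small positive constants from the polynomials to remove zeros without changing any sign. Each value $Q_i^\ell(\varphi(p))$ is the inner product of a coefficient vector with a vector of monomials in $\varphi(p)$. The number of monomials is fixed, so (F1) shows that $\mathcal R$ is bounded. We will find the graph of a tuple of parities in $\mathcal R$, which is a contradiction.

**Step 2: Simultaneous polynomial limits.** Take the minimal kernels of Lemma B.3, with dimensions $d_i$. Proposition B.6 gives maps $u_i,w_i,v_i$. Let $\Omega$ be the intersection of the $m$ corresponding $G_\delta$ sets with $(0,1)\times\mathbb R^k$.

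Choose a line $\ell$ that is generic in the sense of Proposition B.4 for every $v_i$. Choose lines $\ell_\nu\in E$ with $\ell_\nu\to\ell$ such that each $w_i(\ell_\nu)$ converges to a unit vector $f_i$. Then choose a generic tuple of $1+\sum_id_i$ values of $x$. By Remark B.5, the fibers of $\Omega$ over these values are dense, and all slices of all $f_i$ at these values are nontrivial.

Start with $\rho_n=1/n$. Suppose that, for some $i$, there are $d_i+1$ values of $x$ at which we have not yet obtained a polynomial limit for $f_i$. Proposition B.4(b) yields one at one of these values, after passing to a subsequence. Limits obtained earlier persist.

This process stops with at most $d_i$ exceptional values for each $i$. So at some value $x$, the slices of $f_1,\dots,f_m$ have nonzero polynomial limits $P_1,\dots,P_m$ along a common sequence $\rho_n$.

**Step 3: The limits satisfy $\mathcal R$.** Let $y\in\mathbb R^k$ be such that all $y_j$ and all $P_i(y)$ are nonzero. For large $n$, choose $y'$ close to $y$ with $p=(x,\ell(x)+\rho_ny')\in\Omega$. The coordinates of $t(p,\ell)$ and the numbers $\langle f_i,v_i(p)\rangle$ are then nonzero, with the signs of the $y_j$ and the $P_i(y)$, respectively.

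The same holds for $t(q,\ell_\nu)$ and $\langle u_i(q),w_i(\ell_\nu)\rangle$ when $q\in D$ is close to $p$ and $\nu$ is large. By Proposition B.6 and (B.1),
$$\big(\operatorname{sgn}y,\ (\operatorname{sgn}P_i(y))_{i\le m}\big)\in\mathcal R. \tag{B.9}$$

**Step 4: Parities.** Let the integer $N$ exceed the degrees of all $P_i$. For $s\in\{\pm1\}^k$ and $\tau>0$, put $y_j=s_j\tau^{N^j}$. Distinct monomials of $P_i$ receive distinct powers of $\tau$. For small $\tau$, the value $P_i(y)$ is therefore nonzero and has the sign of the term with the smallest power. This sign is a parity $\chi_i(s)$. By (B.9), $\mathcal R$ contains the graph of $(\chi_1,\dots,\chi_m)$. ∎

### B.5 Proof of Theorems 3.1 and 3.2

The upper bound in Theorem 3.1 and the "if" part of Theorem 3.2 follow from (2.3). For the converse statements, it suffices to consider the concepts $c_\ell(p)=h(\operatorname{sgn}t(p,\ell))$ on $\mathcal P=\mathbb R^{k+1}$.

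Regard the coordinates of all $\varphi(p)$, and the weights, coefficients and truth tables belonging to all $c_\ell$, as unknowns. For fixed $d$ and $M$, each instance of (2.1) or (2.2) is a Boolean combination of polynomial inequalities in these unknowns. By (F2), representations on all finite sets give a representation on all of $\mathcal P$ over some real closed field $F$. Let $\ell$ be the line that Theorem 3.4 provides for this feature map.

*Proof of Theorem 3.2.* Apply Theorem 3.4 to the $m$ linear forms that represent $c_\ell$. On the resulting cube, their signs are parities $\chi_i$. Hence $h(s)=c_\ell(p_s)=\Gamma(\chi_1(s),\dots,\chi_m(s))$ with $\Gamma\in\mathcal G$. ∎

*Proof of Theorem 3.1.* Let the representation have width $r$. If $r=0$, then $h$ is constant, so assume $r\ge1$. On a finite set, we may lower the polynomials $Q_j$ slightly so that no $Q_j(W\varphi(p))$ vanishes. We include this requirement when applying (F2).

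Let $W$, $Q_1,\dots,Q_M$ and $\Gamma$ represent $c_\ell$. By (F3), for each $e\in\{\pm1\}^M$ there are polynomials $R_{e,1},\dots,R_{e,r}$ with
$$\{z\in F^r:e_jQ_j(z)>0\text{ for all }j\}=\{z\in F^r:R_{e,i}(z)>0\text{ for all }i\le r\}. \tag{B.10}$$
Apply Theorem 3.4 to all the polynomials $Q_j\circ W$ and $R_{e,i}\circ W$. On the resulting cube,
$$\chi(s)=\big(\operatorname{sgn}Q_j(W\varphi(p_s))\big)_{j\le M}$$
is an affine map over $\mathbb F_2$, and $h=\Gamma\circ\chi$.

By (B.10), each nonempty fiber $\chi^{-1}(e)$ is defined by $r$ parities, so it has at least $2^{k-r}$ elements. Thus $\chi$ has rank at most $r$. At most $r$ of its components therefore determine it, and $\dim(h)\le r$. ∎

### B.6 Proof of Corollary 3.3

1. A network with $j$ hidden ReLU units and one output node reads the features through at most $j+1$ linear forms. For each activation pattern, every node is an affine function of these forms. The sign of the output is therefore a head of width $j+1$ and complexity at most $(j+1)2^j$. Theorem 3.1 gives $j\ge k-1$. Conversely, the identity $\min(a,b)=a-\max(a-b,0)$ computes $\min_it_i$ with $k-1$ units.

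2. A head with $m$ vectors is the OR of $m$ threshold units, so Theorem 3.1 gives $m\ge k$. The features $(1,p)$ attain this bound.

3. Apply Theorem 3.2 to the readouts given by trees of a fixed depth, with one variable for each internal node. Substituting parities for these variables gives exactly the parity decision trees of that depth. For AND, the leaf reached by $(1,\dots,1)$ is reached by no other input, which requires $k$ parity tests.

4. Let $h(s)=(-1)^{j(j-1)/2}$, where $j$ is the number of negative coordinates of $s$. It is an affine combination of the $k$ indicators of $j\ge1,\dots,j\ge k$, so two hidden layers of $k$ units suffice.

   For the lower bound we follow Bruck (1990). For even $k$, all Fourier coefficients of $h$ have modulus $2^{-k/2}$. By Theorem 3.2, a hidden layer with $m$ units yields $h=\operatorname{sgn}P$, where $P\ne0$ has at most $m+1$ nonzero Fourier coefficients. If $c$ is their largest modulus and $s$ is uniform, then
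$$c\le\mathbb E|P|=\mathbb E[hP]\le(m+1)\,c\,2^{-k/2}.$$
Hence $m\ge2^{k/2}-1$. ∎

### B.7 Proof of Proposition 3.5

Fix a finite set $X\subset\mathbb R^k$. Only finitely many concepts are distinct on $X$. For each of them, perturb $t_1,\dots,t_k$, without changing their signs on $X$, so that they have a unique common zero $z$ and
$$p_1-z_1=\sum_{i=1}^k\alpha_it_i(p),\qquad\alpha_i\ne0,\qquad p_1\ne z_1\ \text{ for }p\in X.$$
After multiplying the $t_i$ by positive numbers, we may assume that $\alpha\in\{\pm1\}^k$.

For $e\in\{\pm1\}$, the hyperplane $\{t:\langle\alpha,t\rangle=e\}$ has dimension $k-1$. By (F3), its intersection with the positive orthant is defined within it by $k-1$ strict polynomial inequalities. There are finitely many pairs $(\alpha,e)$, so the degrees are bounded by a number $N$ that depends only on $k$.

Homogenize these polynomials with the linear form $e\langle\alpha,t\rangle$ and substitute $t=t(p)$. We obtain polynomials $R_{e,1},\dots,R_{e,k-1}$ in $p$, of degree at most $N$. On the side $e(p_1-z_1)>0$, all $t_i(p)$ are positive if and only if all $R_{e,j}(p)$ are positive. Lower these polynomials slightly to remove their zeros on $X$.

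For a sufficiently large $\beta$, common to all concepts, the function
$$R_{-1,j}(p)+\exp\big(\beta(p_1-z_1)\big)\,R_{+1,j}(p)$$
has the sign of $R_{e,j}(p)$ at every $p\in X$, where $e=\operatorname{sgn}(p_1-z_1)$. It is a linear combination of the monomials of degree at most $N$ and their products with $\exp(\beta p_1)$. On these $2\binom{N+k}{k}$ features, every concept is therefore the AND of $k-1$ threshold units. ∎
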